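# When Batches Can Be Rigged: Robust Correlation Estimation from Two Private Releases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two servers each hold one column of a bivariate Gaussian sample of size $n$. Each publishes one differentially private summary, with budgets $\varepsilon_1$ and $\varepsilon_2$. Chakraborty, Auddy and Cai showed that summaries of batches estimate the correlation far better than privatized individual records. We ask whether this gain survives when an $\eta$ fraction of the raw entries is corrupted. We prove that the minimax absolute error is, up to constants and truncation at one,
$$\eta+\frac1{\sqrt n(\varepsilon_1\wedge\varepsilon_2)}+\Big(\frac{\eta}{\sqrt n\,\varepsilon_1\varepsilon_2}\Big)^{1/2}.$$
The last term is a conflict between privacy and robustness. It disappears if one server can read the other's message, so interaction helps polynomially even with equal budgets. If the attackers, like the servers, see only one column each, the exponent $1/2$ becomes $2/3$. A shared key with $S$ values, hidden from the attackers, replaces $n$ by $nS$ in the last term. These two refinements are tight up to logarithms. As a corollary, when the table is fixed and there is no key, no pair of private releases estimates an inner product at a better rate than randomized response.

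## 1 Introduction

When different institutions record different features of the same people, the simplest way to collaborate is for each to publish a private summary once. Chakraborty et al. [2025] studied this arrangement for the correlation of two variables. If every entry is privatized separately, the best possible error has order $1/(\sqrt n\varepsilon_1\varepsilon_2)$ [Amorino and Gloter, 2023]. They reduced it to $1/(\sqrt n(\varepsilon_1\wedge\varepsilon_2))$ by publishing noisy means of matching batches. They also found that with equal budgets, passing a message between the servers does not improve the rate.

Batching relies on the records being a random sample. The mean of $m$ records fluctuates on the scale $m^{-1/2}$, so about $\sqrt m$ planted records can dictate its sign. Is this a defect of one estimator, or must every non-interactive method that beats the local rate be fragile? We show that the fragility is unavoidable and determine its size.

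Let $(X_i,Y_i)$, $i\le n$, be i.i.d. from the standard bivariate normal law $P_\rho$ with correlation $\rho\in[-1,1]$. An adversary who knows $\rho$ and the protocol changes at most $\eta n$ entries of each column, where $\eta\in[0,1]$ is known. The servers receive the resulting columns $\tilde{\mathbf X},\tilde{\mathbf Y}$ and follow the protocol honestly. We consider two kinds of adversary.

- A **joint** adversary computes $(\tilde{\mathbf X},\tilde{\mathbf Y})$ as a randomized function of $(\mathbf X,\mathbf Y)$. This is the usual strong contamination model.
- A **split** adversary cannot bring the columns together either. Here $\tilde{\mathbf X}$ is a function of $(\mathbf X,W)$ and $\tilde{\mathbf Y}$ is a function of $(\mathbf Y,W)$, where $W$ is randomness independent of the data.

### 1.1 Main results

Throughout, $n\ge4$, $\varepsilon_1,\varepsilon_2\in(0,1]$ and $\delta_1,\delta_2\in[0,1/(100n)]$. Write $\varepsilon_\wedge=\varepsilon_1\wedge\varepsilon_2$ and $\varepsilon_\vee=\varepsilon_1\vee\varepsilon_2$. A mechanism $T$ is $(\varepsilon,\delta)$-DP if $\mathbb P(T(x)\in E)\le e^\varepsilon\mathbb P(T(x')\in E)+\delta$ whenever $x,x'$ differ in one entry. Messages take values in standard Borel spaces.

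For a class of protocols $\mathcal C$ and a type of adversary $\mathsf a$, let
$$R_{\mathsf a}(\mathcal C)=\inf_{\hat\rho\in\mathcal C}\ \sup_{\rho}\ \sup_{\text{adversaries of type }\mathsf a}\mathbb E|\hat\rho-\rho|.$$
The symbols $\lesssim,\asymp$ hide absolute constants, and $\lessapprox$ also hides a fixed power of $\log n$. All our upper bounds are attained with $\delta_1=\delta_2=0$.

#### 1.1.1 Non-interactive protocol

In the class $\mathrm{NI}_S$, the servers and the analyst share a key $K$. It is uniform on $\{1,\dots,S\}$ and independent of the data and the adversary. Given $K=s$, the servers use independent randomness to release an $(\varepsilon_1,\delta_1)$-DP message $T_1^s(\tilde{\mathbf X})$ and an $(\varepsilon_2,\delta_2)$-DP message $T_2^s(\tilde{\mathbf Y})$. The keyless class $\mathrm{NI}_1$ is that of Chakraborty et al. [2025]. Put
$$r_0=\eta+\frac1{\sqrt n\,\varepsilon_\wedge},\qquad \Lambda_S=\frac{\eta}{\sqrt{nS}\,\varepsilon_1\varepsilon_2}.$$

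**Theorem 1.1.** $R_{\rm joint}(\mathrm{NI}_1)\asymp 1\wedge\big(r_0+\Lambda_1^{1/2}\big)$.

The quantity $r_0$ adds the separate costs of corruption and privacy. The new term is the geometric mean of $\eta$ and the componentwise *local* rate. Taking $\eta$ comparable to that rate gives a statement with no adversary in it.

**Corollary 1.2.** *For protocols whose inputs are $x,y\in\{\pm1\}^n$,*
$$\inf_{\hat\theta\in \mathrm{NI}_1}\ \max_{x,y}\ \mathbb E\Big|\hat\theta-\frac{\langle x,y\rangle}n\Big|\asymp1\wedge\frac1{\sqrt n\,\varepsilon_1\varepsilon_2}.$$

On a fixed table, therefore, trusting each server with its whole column gains only a constant factor over local privacy. The inner product lower bounds of McGregor et al. [2010] and Haitner et al. [2022] have order $\sqrt n$. They cover interactive protocols, where error $O(\sqrt n/\varepsilon)$ is attainable. Corollary 1.2 gives the tight order $n\wedge\sqrt n/\varepsilon^2$ for simultaneous messages with independent coins.

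The next theorem treats the weaker adversary and the value of a key.

**Theorem 1.3.** *For every $S\ge1$,*
$$1\wedge(r_0+\Lambda_S^{1/2})\lesssim R_{\rm joint}(\mathrm{NI}_S)\lessapprox1\wedge(r_0+\Lambda_S^{1/2}),$$
$$1\wedge(r_0+\Lambda_S^{2/3})\lesssim R_{\rm split}(\mathrm{NI}_S)\lessapprox1\wedge(r_0+\Lambda_S^{2/3}).$$

We have $\Lambda_S\le r_0^2/(\sqrt S\varepsilon_\vee)$. So the new terms matter only when both budgets are small, which is also when batching improves on the local rate. Up to logarithms, a key of $\lceil2\log_2(1/\varepsilon_\vee)\rceil$ bits removes them.

The closest results on vertical privacy assume clean data. Zare Moayedi et al. [2026] obtain nearly tight non-interactive rates for covariance matrices, again with matched batches, and Auddy et al. [2026] study interaction in regression. In the local model, Li et al. [2023] find in all their examples that the costs of privacy and of Huber contamination of the raw data separate. Multiplicative costs are known there when the *privatized messages* are manipulated [Cheu et al., 2021, Acharya et al., 2021]. Our adversary never touches a message or sees the privacy noise.

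#### 1.1.2 Interactive protocol

In the class $\mathrm{INT}$, either server may go first. The other reads the first message and, for every value of it, responds with a mechanism that meets its own budget.

**Theorem 1.4.** *For both types of adversary,*
$$R_{\mathsf a}(\mathrm{INT})\asymp1\wedge\Big(\eta+\frac1{\sqrt n\,\varepsilon_\vee}+\frac1{n\varepsilon_1\varepsilon_2}\Big).$$

For example, take $\varepsilon_1=\varepsilon_2=n^{-1/3}$. On clean data both $\mathrm{NI}_1$ and $\mathrm{INT}$ have error of order $n^{-1/6}$. With $\eta=n^{-1/6}$ the interactive rate is unchanged, while no estimator in $\mathrm{NI}_1$ is consistent, even against a split adversary.

At $\eta=0$, our theorems recover the Gaussian rates of Chakraborty et al. [2025] without their regularity assumption (16) on the Fisher information of the transcript.

The main step is an attack on an arbitrary pair of mechanisms. We condition on repeated simulated messages of one server until the two real messages are nearly independent. We then plant that conditioning in uncorrelated data by changing few entries. Repeating one party's message comes from the simultaneous-message lower bound of Babai and Kimmel [1997]. The conditioning step is a pinning argument [Montanari, 2008, Raghavendra and Tan, 2012], which Blanc and Valiant [2024] used to compare adaptive and oblivious adversaries. Acharya et al. [2021] also derive attacks from couplings in Hamming distance.

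Sections 2 and 3 give the estimators, and Section 4 gives the lower bounds. The proofs are in Appendix A.

## 2 Non-interactive estimation methods

Write $[z]_\lambda$ for entrywise clipping to $[-\lambda,\lambda]$, and set $\operatorname{sign}(0)=1$. Let
$$\theta=\mathbb E[\operatorname{sign}X_1\operatorname{sign}Y_1]=\tfrac2\pi\arcsin\rho.$$

### 2.1 Bounded batch statistics

We modify the sign-batch estimator of Chakraborty et al. [2025] so that each batch has bounded influence. Take $k=\lfloor n/m\rfloor$ disjoint batches $B_j$ of size $m$. Server 1 releases
$$T_{1j}=\sin\Big(\frac1{2\sqrt m}\sum_{i\in B_j}\operatorname{sign}\tilde X_i\Big)+\mathrm{Laplace}\Big(\frac1{\sqrt m\,\varepsilon_1}\Big),\qquad j\le k,$$
and Server 2 does the same with $\tilde{\mathbf Y}$ and $\varepsilon_2$. With $w=\sin^2(1/(2\sqrt m))$, define the increasing function
$$g(\theta)=\tfrac12\big[(1-(1-\theta)w)^m-(1-(1+\theta)w)^m\big],\qquad\theta\in[-1,1].$$
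Let $\hat g=k^{-1}\sum_jT_{1j}T_{2j}$. Let $\hat\theta\in[-1,1]$ minimize $|g(\hat\theta)-\hat g|$, and put $\hat\rho_{\rm B}=\sin(\pi\hat\theta/2)$.

### 2.2 Self-normalized projections

A split adversary can still concentrate its changes on a few batches. We therefore replace batches by projections under which every sparse vector is small. Let $\ell=\log(2n)$ and $t=\lfloor\eta n\rfloor$. Call a vector $t$-sparse if it has at most $t$ nonzero entries.

**Lemma 1.** *Let $n$ be a power of two and $2kS\le n$. There are $k\times n$ matrices $A_1,\dots,A_S$ and centered random vectors $\xi_1,\dots,\xi_S\in\mathbb R^k$ with the following properties.*

1. *The stacked $kS\times n$ matrix $\bar A$ has orthonormal rows and entries $\pm n^{-1/2}$.*
2. *Every $t$-sparse $u$ satisfies $\|\bar Au\|^2\le C\ell^4\,\frac{kS+t}{n}\|u\|^2$.*
3. *$\operatorname{Cov}(\xi_s)\preceq C\ell^2(k/n)I$. For all $\lambda,\varepsilon>0$, the map $x\mapsto A_sx+(2\lambda/\varepsilon)\xi_s$ is $(\varepsilon,0)$-DP on $[-\lambda,\lambda]^n$.*

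Put $\lambda=2\sqrt\ell$. Server 1 computes $x=[\tilde{\mathbf X}]_\lambda$ and releases
$$Q_1=\frac{A_Kx+(4\lambda/\varepsilon_1)\xi_K}{\sqrt k},\qquad N_1=\frac{\|A_Kx\|}{\sqrt k}+\mathrm{Laplace}\Big(\frac{4\lambda}{\sqrt n\,\varepsilon_1}\Big).$$
Server 2 releases $Q_2,N_2$ in the same way, with independent noise. The estimator is
$$\hat\rho_{\rm P}=\big[\hat\Gamma/\hat V\big]_1,\qquad \hat\Gamma=\langle Q_1,Q_2\rangle,\qquad\hat V=\tfrac12(N_1^2+N_2^2).$$
We normalize even though the variances are known. After normalization, a change to $\mathbf X$ acts to first order only through the residual $\mathbf Y-\rho\mathbf X$. An attacker who sees only $\mathbf X$ cannot predict this residual.

**Theorem 2.1.** *Both protocols meet the budgets $(\varepsilon_1,0)$ and $(\varepsilon_2,0)$.*

1. *For $1\le m\le n$ and every joint adversary,*
$$\mathbb E|\hat\rho_{\rm B}-\rho|\lesssim\eta\sqrt m+\sqrt{\frac mn}+\frac1{\sqrt n\,\varepsilon_\wedge}+\frac1{\sqrt{nm}\,\varepsilon_1\varepsilon_2}.\tag{1}$$
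2. *Let $n$ be a power of two, $2kS\le n$ and $\gamma=\eta\sqrt{n/(kS)}$. Put $\kappa=1$ for a joint adversary and $\kappa=2$ for a split one. Then*
$$\mathbb E|\hat\rho_{\rm P}-\rho|\lessapprox r_0+\frac1{\sqrt k}+\frac{\sqrt k}{n\varepsilon_1\varepsilon_2}+\gamma^\kappa.\tag{2}$$

## 3 Interactive estimation methods

The interactive sign estimator of Chakraborty et al. [2025] needs no change. Suppose $\varepsilon_1\ge\varepsilon_2$, and let $c_\varepsilon=\coth(\varepsilon_1/2)\le3/\varepsilon_1$. Server 1 flips each $\operatorname{sign}\tilde X_i$ independently with probability $1/(1+e^{\varepsilon_1})$ and multiplies by $c_\varepsilon$, obtaining $T_{1i}$. Server 2 releases
$$T_2=\frac1n\sum_iT_{1i}\operatorname{sign}\tilde Y_i+\mathrm{Laplace}\Big(\frac{2c_\varepsilon}{n\varepsilon_2}\Big).$$

**Theorem 3.1.** *Against every joint adversary, $\hat\rho_{\rm I}=\sin(\pi T_2/2)$ satisfies*
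$$\mathbb E|\hat\rho_{\rm I}-\rho|\lesssim\eta+\frac1{\sqrt n\,\varepsilon_\vee}+\frac1{n\varepsilon_1\varepsilon_2}.$$

## 4 Minimax lower bounds

### 4.1 Information and transportation inequalities

Let $\mu=\mathcal N(0,1)$, and let $d_H$ denote Hamming distance. Besides Pinsker's inequality, we use four standard facts.

- **(F1) Gaussian strong data processing** [Erkip and Cover, 1998; see also Hadar et al., 2019]. If $(\mathbf Z,\mathbf X)\sim P_r^n$ and $U-\mathbf Z-\mathbf X$ is a Markov chain, then $I(U;\mathbf X)\le r^2I(U;\mathbf Z)$.
- **(F2) Transportation** [Marton, 1986]. Every law $\nu$ on $\mathbb R^n$ has a coupling with $\mu^n$ such that $\mathbb Ed_H\le\sqrt{nD(\nu\|\mu^n)/2}$. The coupling is built from successive maximal couplings, so it is measurable in any parameter of $\nu$. By Jensen's inequality, if $\mathbf X\sim\mu^n$, moving $\mu^n$ to the law of $\mathbf X$ given $U$ takes at most $\sqrt{nI(U;\mathbf X)/2}$ changes on average.
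- **(F3) Two points.** Suppose there are adversaries at $\rho=0$ and $\rho=\alpha$ whose transcripts are within total variation $1/2$. Then the worst-case risk is at least $\alpha/4$.
- **(F4) Neighboring inputs.** An $(\varepsilon,\delta)$-DP mechanism maps inputs that differ in one entry to laws within total variation $1-e^{-\varepsilon}+\delta$.

When $\delta>0$, a private message can have infinite mutual information with its input. Discarding the message on a rare event repairs this. The next lemma is related to the max-information bound of Rogers et al. [2016].

**Lemma 2.** *Let $\mathbf X\sim\mu^n$, and let $T$ be $(\varepsilon,\delta)$-DP with $n^{-1/2}\le\varepsilon\le1$. There is a randomized function $\bar T\in\{T,\perp\}$ of $(\mathbf X,T)$ such that*
$$\mathbb P(\bar T\ne T)\le2n\delta,\qquad I(\mathbf X;\bar T)\le5n\varepsilon^2.$$

### 4.2 Non-interactive

Fix $r_1,r_2\in(0,1]$ and put $\alpha=r_1r_2$. With independent $\mathbf Z,\mathbf G_1,\mathbf G_2\sim\mu^n$, represent $P_\alpha^n$ as
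$$\mathbf X=r_1\mathbf Z+\sqrt{1-r_1^2}\,\mathbf G_1,\qquad\mathbf Y=r_2\mathbf Z+\sqrt{1-r_2^2}\,\mathbf G_2.$$
The next lemma says that the dependence visible to a given protocol is nearly explained by a variable carrying little information about $\mathbf Z$.

**Lemma 3.** *Fix a protocol in $\mathrm{NI}_S$, and suppose $n\varepsilon_\wedge^2\ge1$. There is a variable $U$, generated from $\mathbf Z$ and fresh randomness, with the following properties.*

1. *$I(U;\mathbf Z)\le1250\,S\alpha^2n^2\varepsilon_1^2\varepsilon_2^2$.*
2. *Given $U$, draw $\mathbf X^*$ and $\mathbf Y^*$ independently from the conditional laws of $\mathbf X$ and $\mathbf Y$. The transcripts $(K,T_1,T_2)$ on $(\mathbf X^*,\mathbf Y^*)$ and on $(\mathbf X,\mathbf Y)$ are within total variation $1/5$.*

The two exponents come from two factorizations of $\alpha$. A joint adversary uses $(r_1,r_2)=(1,\alpha)$, and a split adversary uses $(\sqrt\alpha,\sqrt\alpha)$.

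**Theorem 4.1.** *For every $S\ge1$,*
$$R_{\rm joint}(\mathrm{NI}_S)\gtrsim1\wedge(r_0+\Lambda_S^{1/2}),\qquad R_{\rm split}(\mathrm{NI}_S)\gtrsim1\wedge(r_0+\Lambda_S^{2/3}).$$

### 4.3 Interactive

Here we apply the transportation inequality conditionally on the first message.

**Theorem 4.2.** $\displaystyle R_{\rm split}(\mathrm{INT})\gtrsim1\wedge\Big(\eta+\frac1{\sqrt n\,\varepsilon_\vee}+\frac1{n\varepsilon_1\varepsilon_2}\Big)$.

## 5 Discussion

Without a key, the advantage of two server-level releases over local privacy rests on the randomness of the sample. Corruption erodes that advantage at the rate in Theorem 1.1, and on a fixed table none of it remains. A short secret key or one message between the servers restores it.

Theorem 1.1, Corollary 1.2 and Theorem 1.4 are sharp up to constants. We have not determined whether any logarithm in Theorem 1.3 is necessary. The upper bound for split adversaries uses the independence of $\mathbf X$ and $\mathbf Y-\rho\mathbf X$, so the exponent for general sub-Gaussian pairs remains open. Our attacks are information-theoretic, and we make no claim about their running time.

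## A Proofs

*Proof of Theorem 1.1.* The lower bound is Theorem 4.1. If $n\varepsilon_\wedge^2<1$, the estimator $0$ attains the upper bound. Otherwise take
$$m=\Big\lceil\frac1{\varepsilon_1\varepsilon_2(1\vee\eta\sqrt n)}\Big\rceil\le n$$
in (1). The result follows from
$$\eta^2m\le\eta^2+\Lambda_1,\qquad \frac mn\le\frac2{n\varepsilon_\wedge^2},\qquad\frac1{nm\varepsilon_1^2\varepsilon_2^2}\le\frac1{n\varepsilon_\wedge^2}+\Lambda_1.\qquad\square$$

*Proof of Theorem 1.3.* The lower bounds are Theorem 4.1. For the upper bounds, discard fewer than half the records so that $n$ is a power of two. This at most doubles $\eta$.

Let $\tau=r_0+\Lambda_S^{\kappa/(\kappa+1)}$. We may assume $\tau\le1$. Take
$$k=\lceil(\tau n\varepsilon_1\varepsilon_2)^2\rceil\wedge\frac n2,\qquad S'=S\wedge\Big\lfloor\frac n{2k}\Big\rfloor.$$
Reduce the key modulo $S'$. Each residue has probability at most $2/S'$, so (2) holds with $S'$ in place of $S$, up to a factor of two.

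Since $1/(n\varepsilon_1\varepsilon_2)\le\tau^2$, the second and third terms of (2) are $O(\tau)$. If $S'=S$ and $k\ge(\tau n\varepsilon_1\varepsilon_2)^2$, then $\gamma\le\Lambda_S/\tau\le\tau^{1/\kappa}$. Otherwise $kS'\ge n/4$, so $\gamma\le2\eta$. In both cases $\gamma^\kappa\lesssim\tau$. $\square$

*Proof of Theorem 1.4.* Every split adversary is a joint adversary, so Theorems 3.1 and 4.2 give both cases. $\square$

*Proof of Corollary 1.2.* For the upper bound, both servers apply debiased randomized response, and the analyst averages the products. This estimator is unbiased, with variance at most $81/(n\varepsilon_1^2\varepsilon_2^2)$. The estimator $0$ has error at most $1$.

For the lower bound, let $\hat\theta$ have worst-case error $e_*$, and put $L=1\wedge(\sqrt n\varepsilon_1\varepsilon_2)^{-1}$. Run the protocol on the signs of corrupted Gaussian data and output $\sin(\pi\hat\theta/2)$. The risk is at most $\frac\pi2(e_*+4\eta+n^{-1/2})$. With $\eta=c_1L$ and $c_1\le1$, Theorem 4.1 bounds this risk below by $c\sqrt{c_1}L$. Choosing a small absolute constant $c_1$ gives $e_*+n^{-1/2}\gtrsim L$.

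It remains to show $e_*\gtrsim n^{-1/2}$. Let $x,y$ be independent and uniform. By (F4), $\mathbb E|\mathbb E[x_i\mid T_1]|\le1-e^{-1}+\delta_1\le2/3$, so $\mathbb E\operatorname{Var}(x_i\mid T_1)\ge1/3$. Draw a fresh copy $x'$ from the law of $x$ given $T_1$, and put $D=\langle x-x',y\rangle$. Then $\mathbb ED^2\ge2n/3$ and $\mathbb ED^4\le48n^2$. Hölder's inequality gives
$$\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}\gtrsim\sqrt n.$$
Since $(x,y,\hat\theta)$ and $(x',y,\hat\theta)$ have the same law, $\mathbb E|D|\le2ne_*$. $\square$

### A.1 Proofs of upper bound results

*Proof of Theorem 2.1, part 1.* One entry changes one sine by at most $m^{-1/2}$. This proves privacy.

On a clean batch, let $a,b$ be the arguments of the two sines. The difference $a-b$ is a sum of $m$ independent symmetric variables. Each has absolute value $m^{-1/2}$ with probability $(1-\theta)/2$ and is otherwise zero. Hence $\mathbb E\cos(a-b)=(1-(1-\theta)w)^m$. The same formula holds for $a+b$ with $-\theta$ in place of $\theta$, so $\mathbb E[\sin a\sin b]=g(\theta)$.

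Since $\sin^2(1/2)\le mw\le1/4$,
$$g'\ge mw(1-2w)^{m-1}\ge mw(1-2mw)>1/9.$$
Thus $|\hat\rho_{\rm B}-\rho|\le15|\hat g-g(\theta)|$. The error in $\hat g$ has three parts.

- The average of the clean products of sines has variance at most $1/k$.
- Corruption moves that average by at most $2\eta n/(k\sqrt m)$.
- Given the corrupted data, the Laplace variables add a centered error with variance at most
$$\frac1k\Big(\frac2{m\varepsilon_1^2}+\frac2{m\varepsilon_2^2}+\frac4{m^2\varepsilon_1^2\varepsilon_2^2}\Big).$$

Using $k\ge n/(2m)$ gives (1). $\square$

*Proof of Theorem 2.1, part 2.* The columns of $A_s$ have norm $\sqrt{k/n}$, so $\|A_sx\|/\sqrt k$ has sensitivity at most $2\lambda/\sqrt n$. Together with Lemma 1, this shows that $Q_j$ and $N_j$ are each $(\varepsilon_j/2,0)$-DP.

**Step 1. Clipping.** Put $u=[\tilde{\mathbf X}]_\lambda-[\mathbf X]_\lambda$ and $v=[\tilde{\mathbf Y}]_\lambda-[\mathbf Y]_\lambda$. Both lie in the set $\mathcal U$ of $t$-sparse vectors with entries in $[-2\lambda,2\lambda]$. With probability at least $1-1/n$, no clean entry is clipped. At a cost of $2/n$ in risk, we may therefore analyze the estimator with $\mathbf X+u$ and $\mathbf Y+v$ in place of the clipped columns.

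Write
$$(a,b,p,q)=k^{-1/2}(A_K\mathbf X,\ A_K\mathbf Y,\ A_Ku,\ A_Kv).$$
The key is independent of $(u,v)$, so Lemma 1 gives
$$\mathbb E\|p\|^2,\ \mathbb E\|q\|^2\le\beta:=\sup_{z\in\mathcal U}\frac{\|\bar Az\|^2}{kS}\lessapprox\eta+\gamma^2.$$
Put $\nu=\lambda/(\sqrt n\varepsilon_\wedge)$. We may assume $\beta,\nu,\gamma\le1$, since otherwise (2) is trivial. Then $\mathbb E\|a+p\|^2$ and $\mathbb E\|b+q\|^2$ are at most $4$.

**Step 2. Privacy noise and the denominator.** Let $\Gamma=\langle a+p,b+q\rangle$ and $V=\frac12(\|a+p\|^2+\|b+q\|^2)$. Given $K$, the noise in $Q_j$ is centered, with covariance at most $C\ell^2\lambda^2(n\varepsilon_j^2)^{-1}I$. Hence
$$\mathbb E(\hat\Gamma-\Gamma)^2\lessapprox\frac1{n\varepsilon_\wedge^2}+\frac k{n^2\varepsilon_1^2\varepsilon_2^2},\qquad\mathbb E|\hat V-V|\lesssim\nu.$$
Moreover,
$$|\hat\rho_{\rm P}-\rho|\le2|\hat\Gamma-\rho\hat V|+2\cdot\mathbf 1\{\hat V<1/2\}.$$
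If $\hat V<1/2$, then $N_1$ or $N_2$ is below $3/4$. For $N_1$, this requires $\|a\|<11/12$, or $\|p\|>1/12$, or Laplace noise exceeding $1/12$ in absolute value. Since $k\|a\|^2\sim\chi_k^2$, we obtain $\mathbb P(\hat V<1/2)\lesssim k^{-1}+\beta+\nu$.

**Step 3. Expansion.** It remains to bound
$$\begin{aligned}\Gamma-\rho V={}&\big[\langle a,b\rangle-\tfrac\rho2(\|a\|^2+\|b\|^2)\big]+\big[\langle p,q\rangle-\tfrac\rho2(\|p\|^2+\|q\|^2)\big]\\&+\langle p,b-\rho a\rangle+\langle q,a-\rho b\rangle.\end{aligned}$$
The pairs $\sqrt k(a_j,b_j)$ are i.i.d. from $P_\rho$, so the first bracket is centered with variance $O(1/k)$. The second bracket has mean absolute value at most $2\beta$. By symmetry, it suffices to treat $\langle p,b-\rho a\rangle$. Let $\mathbf G=\mathbf Y-\rho\mathbf X\sim\mathcal N(0,(1-\rho^2)I)$.

**Step 4. Split adversary.** Here $u$ is a function of $(\mathbf X,W)$, so $\mathbf G$ is independent of $(u,K)$. Thus $\mathbb E\langle p,b-\rho a\rangle^2\le\beta/k\le1/k$. This proves (2) with $\kappa=2$.

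**Step 5. Joint adversary.** Averaging over the key gives
$$\mathbb E|\langle p,b-\rho a\rangle|\le\frac1{kS}\,\mathbb E\max_{\sigma\in\{\pm1\}^S}F_\sigma,\qquad F_\sigma=\sup_{z\in\mathcal U}\Big\langle z,\sum_s\sigma_sA_s^\top A_s\mathbf G\Big\rangle.$$
Each coordinate of $\sum_s\sigma_sA_s^\top A_s\mathbf G$ is centered Gaussian with variance at most $kS/n$. Since $\|z\|_1\le2\lambda t$, we have $\mathbb EF_\sigma\le2\lambda t\sqrt{2\ell kS/n}$.

As a function of $\mathbf G$, $F_\sigma$ is Lipschitz with constant $\sup_{z\in\mathcal U}\|\bar Az\|=\sqrt{kS\beta}$. Gaussian concentration and the maximal inequality for $2^S$ sub-Gaussian variables yield
$$\frac1{kS}\mathbb E\max_\sigma F_\sigma\le\frac{2\lambda t\sqrt{2\ell kS/n}+\sqrt{kS\beta}\sqrt{2S\log2}}{kS}\lessapprox\gamma+\frac1{\sqrt k}.$$
This proves (2) with $\kappa=1$. $\square$

*Proof of Theorem 3.1.* Given the corrupted data, $T_2$ has mean $n^{-1}\sum_i\operatorname{sign}\tilde X_i\operatorname{sign}\tilde Y_i$ and variance at most $c_\varepsilon^2/n+8c_\varepsilon^2/(n\varepsilon_2)^2$. This mean is within $4\eta$ of its clean counterpart, which has expectation $\theta$ and variance at most $1/n$. The map $z\mapsto\sin(\pi z/2)$ is Lipschitz, and the bound follows. $\square$

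### A.2 Proofs of lower bound results

*Proof of Theorem 4.1.* Increasing a budget enlarges the class of protocols. If a budget is below $n^{-1/2}$, raise it to that value, and Step 2 below gives a constant lower bound. So assume $n\varepsilon_\wedge^2\ge1$.

In each attack, an attacker whose proposed changes exceed $\eta n$ leaves its column untouched. If the expected number of proposed changes is at most $\eta n/10$, this happens with probability at most $1/10$.

**Step 1. The term $\eta$.** We use the argument of Chen et al. [2018]. Let $\alpha=\eta/10$, and let $v$ be the total variation distance between $P_0$ and $P_\alpha$. Pinsker's inequality gives $v\le\alpha$. The identity
$$\frac{P_0+(P_\alpha-P_0)_+}{1+v}=\frac{P_\alpha+(P_0-P_\alpha)_+}{1+v}$$
shows that both models can be turned into the same law by replacing each record independently with probability $v/(1+v)$. The positions and replacement values do not depend on the data, so a split adversary can read them from $W$. After enforcing the budget, the two laws are within total variation $1/5$. Apply (F3).

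**Step 2. The clean term.** Apply Lemma 2 to each $T_1^s$ and $T_2^s$. Under $P_\alpha^n$, (F1) gives
$$I(\bar T_1^s;\bar T_2^s)\le I(\bar T_1^s;\mathbf Y)\wedge I(\mathbf X;\bar T_2^s)\le5\alpha^2n\varepsilon_\wedge^2.$$
Under $P_0^n$, these messages are independent and have the same marginals. By Pinsker's inequality, the original transcripts are within total variation $2\alpha\sqrt n\varepsilon_\wedge+4n(\delta_1+\delta_2)$. Take $\alpha=1/(5\sqrt n\varepsilon_\wedge)$ and apply (F3).

In the remaining steps, $\eta>0$. We compare clean data from $P_\alpha^n$ with a corruption of $(\mathbf X^0,\mathbf Y^0)\sim P_0^n$.

**Step 3. Joint adversary.** Use Lemma 3 with $(r_1,r_2)=(1,\alpha)$, so that $\mathbf Z=\mathbf X$. The adversary keeps $\mathbf X^*=\mathbf X^0$ and generates $U$ from it. Using (F2), it then moves $\mathbf Y^0$ to a vector $\mathbf Y^*$ with the law of $\mathbf Y$ given $U$.

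Because $\mathbf Y^0$ is independent of $(\mathbf X^0,U)$, the pair $(\mathbf X^*,\mathbf Y^*)$ has the law in Lemma 3. By (F1) and (F2),
$$\mathbb E\,d_H(\mathbf Y^0,\mathbf Y^*)\le\sqrt{\tfrac n2\,\alpha^2I(U;\mathbf Z)}\le25\,\alpha^2\,\frac{\eta n}{\Lambda_S}.$$
Take $\alpha=((\Lambda_S\wedge1)/250)^{1/2}$, so that the right side is at most $\eta n/10$. The transcripts are then within total variation $1/5+1/10$, and (F3) applies.

**Step 4. Split adversary.** Use Lemma 3 with $r_1=r_2=\sqrt\alpha$. The shared variable $W$ contains a copy of $U$, independent of the data, and independent coins for the two attackers. One attacker moves $\mathbf X^0$ to the law of $\mathbf X$ given $U$. The other moves $\mathbf Y^0$ to the law of $\mathbf Y$ given $U$.

The results are independent given $U$, as Lemma 3 requires. The expected number of changes in each column is at most
$$\sqrt{\tfrac n2\,\alpha I(U;\mathbf Z)}\le25\,\alpha^{3/2}\,\frac{\eta n}{\Lambda_S}.$$
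Take $\alpha=((\Lambda_S\wedge1)/250)^{2/3}$. The transcripts are within total variation $1/5+2/10$, and (F3) applies.

For each type of adversary, the largest of its three lower bounds has the order claimed. $\square$

*Proof of Theorem 4.2.* Step 1 above applies to any protocol and gives the term $\eta$. For the other terms, use clean data and suppose Server 1 speaks first. As before, we may assume $n\varepsilon_1^2\ge1$. Replace $T_1$ by $\bar T_1$ from Lemma 2, and let Server 2 answer $\perp$ with $\perp$. Under $P_\alpha^n$,
$$I(\bar T_1;\mathbf Y)\le5\alpha^2n\varepsilon_1^2.$$
By Pinsker's inequality, the modified transcripts at $0$ and $\alpha$ are within total variation $2\alpha\sqrt n\varepsilon_1$.

Alternatively, apply (F2) given $\bar T_1$. This couples the two experiments with the same first message and with at most $2\alpha n\varepsilon_1$ expected differences in $\mathbf Y$. Applying (F4) to each difference bounds the total variation by $2\alpha n\varepsilon_1\varepsilon_2+n\delta_2$.

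Restoring $T_1$ costs at most $4n\delta_1$. The original transcripts are therefore within total variation
$$\tfrac1{20}+2\alpha\,(\sqrt n\varepsilon_1\wedge n\varepsilon_1\varepsilon_2).$$
By (F3), the risk is $\gtrsim1\wedge\big((\sqrt n\varepsilon_1)^{-1}+(n\varepsilon_1\varepsilon_2)^{-1}\big)$. Now use $\varepsilon_1\le\varepsilon_\vee$. The other order of speaking is symmetric. $\square$

### A.3 Proofs of lemmas

*Proof of Lemma 1.* **Choosing the rows.** We use the following theorem [Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31]. Sample $M\ge C_0t\log^4n$ rows independently and uniformly from the $n\times n$ Walsh–Hadamard matrix with entries $\pm1$. With probability at least $3/4$, the sampled matrix $\Phi$ satisfies $\|\Phi u\|^2\le2M\|u\|^2$ for all $t$-sparse $u$.

Take $M=\lceil C_1\ell^4(kS+t)\rceil$. The expected number of draws needed to see $2kS$ distinct rows is
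$$\sum_{j=0}^{2kS-1}\frac n{n-j}\le2kS(1+\log n).$$
For large $C_1$, some sample therefore satisfies the sparse bound and contains $2kS$ distinct rows. Divide these rows into $S$ groups of size $2k$. Keeping any $k$ rows of each group and dividing by $\sqrt n$ gives properties 1 and 2.

**Choosing the noise.** Let $H$ be the $d\times n$ matrix of one group, where $d=2k$. Following Hardt and Talwar [2010], define the norm $\|z\|_H=\min\{\|x\|_1:Hx=z\}$. Let $\zeta$ have density proportional to $e^{-\|z\|_H}$. By the triangle inequality, $Hx+(2\lambda/\varepsilon)\zeta$ is $(\varepsilon,0)$-DP on $[-\lambda,\lambda]^n$.

The vector $\zeta$ is symmetric and log-concave, and $\|\zeta\|_H\sim\mathrm{Gamma}(d,1)$. Write $\Sigma$ for its covariance matrix.

The columns $h_i$ of $H$ form a group under entrywise multiplication. So each $\operatorname{diag}(h_i)$ preserves the norm, and hence the law of $\zeta$. Any two rows of $H$ differ in some column, which forces $\Sigma$ to be diagonal. Thus $\mathbb E\langle h_i,\zeta\rangle^2=\operatorname{tr}\Sigma$ for every $i$.

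Borell's lemma states that linear functionals of a log-concave vector satisfy $\|\cdot\|_{L^p}\le Cp\|\cdot\|_{L^2}$ for $p\ge2$. Taking $p=\ell$ gives $\mathbb E\max_i\langle h_i,\zeta\rangle^2\lesssim\ell^2\operatorname{tr}\Sigma$. Writing $\zeta=Hx$ with $\|x\|_1=\|\zeta\|_H$, we get
$$\operatorname{tr}\Sigma=\mathbb E\langle x,H^\top\zeta\rangle\le\mathbb E\Big[\|\zeta\|_H\max_i|\langle h_i,\zeta\rangle|\Big]\lesssim\sqrt{d(d+1)}\;\ell\sqrt{\operatorname{tr}\Sigma}.$$
So $\operatorname{tr}\Sigma\lesssim k^2\ell^2$, and the $k$ smallest diagonal entries of $\Sigma$ are $O(k\ell^2)$. Keep the corresponding rows of $H$ and coordinates of $\zeta$, and divide both by $\sqrt n$. Discarding coordinates preserves privacy, so property 3 holds. $\square$

*Proof of Lemma 2.* Let $\pi_i$ be the law of $(T,X_1,\dots,X_i)$, and put $\pi_i'=\pi_{i-1}\otimes\mu$. The law $\pi_i'$ arises when the mechanism receives an independent copy of $X_i$ in place of $X_i$. Hence, for every event $E$,
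$$\pi_i(E)\le e^\varepsilon\pi_i'(E)+\delta,\qquad\pi_i'(E)\le e^\varepsilon\pi_i(E)+\delta.\tag{3}$$
Let $f_i$ be the density of the absolutely continuous part of $\pi_i$ with respect to $\pi_i'$. Set $f_i=\infty$ on a $\pi_i'$-null set carrying the singular part. Both laws have marginal $\pi_{i-1}$, so we may take $\int f_i\,d\mu(x_i)\le1$ everywhere. Define
$$d_i=\int(e^{-\varepsilon}-f_i)_+\,d\mu(x_i),\qquad w_i=\Big(1\wedge\frac{e^\varepsilon}{f_i}\Big)e^{-d_i},\qquad g_i=(f_i\wedge e^\varepsilon)e^{-d_i}.$$
Set $\bar T=T$ with probability $\prod_iw_i$, and $\bar T=\perp$ otherwise.

Applying (3) to the events $\{f_i>e^\varepsilon\}$ and $\{f_i<e^{-\varepsilon}\}$ gives $\mathbb E(1-e^\varepsilon/f_i)_+\le\delta$ and $\mathbb Ed_i\le\delta$. Therefore
$$\mathbb P(\bar T=\perp)\le\sum_i\mathbb E(1-w_i)\le2n\delta.$$

As measures, $w_i\pi_i=g_i\pi_i'$. By induction, the law of $(\bar T,\mathbf X)$ restricted to $\{\bar T\neq\perp\}$ has density $\prod_ig_i$ with respect to $\pi_0\otimes\mu^n$.

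For $h=f_i\wedge e^\varepsilon$, we have
$$(h-1)^2\le(e^\varepsilon-1)^2+2(e^{-\varepsilon}-f_i)_+.$$
Together with $\int h\,d\mu\le1$, this gives $\int h^2d\mu\le1+3\varepsilon^2+2d_i$. Thus $\int g_i^2\,d\mu(x_i)\le e^{3\varepsilon^2}$. Integrating out $x_n,\dots,x_1$ in turn yields $\int\prod_ig_i^2\,d(\pi_0\otimes\mu^n)\le e^{3n\varepsilon^2}$.

Let $\bar\pi$ be the equal mixture of $\pi_0$ and the point mass at $\perp$. With respect to $\bar\pi\otimes\mu^n$, the law of $(\bar T,\mathbf X)$ has density $2\prod_ig_i$ away from $\perp$, and density at most $2$ at $\perp$. Mutual information is at most the divergence from any product law. By Jensen's inequality, that divergence is at most the logarithm of the density's second moment. Hence
$$I(\mathbf X;\bar T)\le\log(2e^{3n\varepsilon^2}+2)\le3n\varepsilon^2+\log4\le5n\varepsilon^2.\qquad\square$$

*Proof of Lemma 3.* Apply Lemma 2 to every $T_1^s$ and $T_2^s$. By (F1),
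$$I(\bar T_1^s;\mathbf Z)\le5r_1^2n\varepsilon_1^2,\qquad I(\bar T_2^s;\mathbf Z)\le5r_2^2n\varepsilon_2^2.\tag{4}$$
Given $\mathbf Z$, use fresh randomness to draw independent variables $V_j^s$, for $j\ge1$ and $s\le S$, each with the conditional law of $\bar T_1^s$. Put $V_j=(V_j^s)_{s\le S}$ and $U_j=(V_1,\dots,V_j)$, with $U_0$ constant.

Given $\mathbf Z$, the variables $\bar T_1^s,\bar T_2^s,U_j$ are independent. So $(\bar T_1^s,\bar T_2^s,U_j)$ has the same law as $(V_{j+1}^s,\bar T_2^s,U_j)$. For every $s$ and $J$, the chain rule gives
$$\sum_{j=0}^{J-1}I(\bar T_1^s;\bar T_2^s\mid U_j)\le\sum_{j=0}^{J-1}I(V_{j+1};\bar T_2^s\mid U_j)=I(U_J;\bar T_2^s)\le I(\mathbf Z;\bar T_2^s).$$
Take $J=\lfloor250r_2^2n\varepsilon_2^2\rfloor+1$ and average over $s$. By (4), some $j\le250r_2^2n\varepsilon_2^2$ satisfies
$$\frac1S\sum_sI(\bar T_1^s;\bar T_2^s\mid U_j)\le\frac1{50}.\tag{5}$$
Set $U=U_j$. Its $jS$ components are independent given $\mathbf Z$, so
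$$I(U;\mathbf Z)\le jS\cdot5r_1^2n\varepsilon_1^2\le1250\,S\alpha^2n^2\varepsilon_1^2\varepsilon_2^2.$$
This is property 1.

On input $(\mathbf X^*,\mathbf Y^*)$, the modified messages are independent given $(K,U)$. Their conditional marginals are the same as on input $(\mathbf X,\mathbf Y)$. The left side of (5) is therefore the divergence between the two laws of $(K,U,\bar T_1,\bar T_2)$. By Pinsker's inequality, these laws are within total variation $1/10$.

In both experiments each column has law $\mu^n$, so restoring the original messages costs at most $2n(\delta_1+\delta_2)$ in each. The total variation is at most $1/10+4n(\delta_1+\delta_2)\le1/5$. This is property 2. $\square$
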